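# A Short Proof of the Tracking Bound for the Stochastic Fast Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract—** Kosaty, Vakhitov, Granichin and Yuchi bounded the error of a stochastic Fast Gradient method that follows a drifting minimum point. We derive their finite-time and asymptotic bounds, in corrected form, from one inequality and one summation, without estimate sequences. Correction is unavoidable: the printed theorem is false in its noise term, its initial term and the range of one auxiliary parameter, and we give a counterexample for each. The corrected theorem covers every choice of parameters that the algorithm allows.

## I. INTRODUCTION

Nesterov's Fast Gradient method is classically analyzed with estimate sequences [2], and this technique extends to noisy gradients [3]. Kosaty, Vakhitov, Granichin and Yuchi [1] adapted it to drifting objectives to study their Stochastic Fast Gradient for Tracking (SFGT). They define bounded estimate sequences, construct one, compute its minimum values, and convert a lower bound on these values into an error bound. That lower bound, hypothesis (23) of [1], needs a further induction which is not printed.

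We know of no other proof of their theorem. Related tracking bounds concern a restarted method without noise [4], or constant momentum $\beta$ with step size at most $\mu(1-\beta)^2/(4L^2)$ [5].

Our argument measures the whole run up to time $n$ against a single point, the minimizer of the last function queried. At this point, the function used $j$ steps earlier exceeds its minimum by $O(j^2)$. The algorithm gives that function a weight exponentially small in $j$, so a summation finishes the proof. No model functions are built or minimized, and the drift sequences of [1] appear as weighted sums of polynomials in $j$.

The tools are known. The potential is the standard one for accelerated methods [6], [7], and the auxiliary point in Lemma 1 is a device used by Ghadimi and Lan [8]. Comparison with a fixed final minimizer is used by Cutler, Drusvyatskiy and Harchaoui [9] for stochastic gradient descent. Kamijima, Marumo and Takeda [10], whose argument is the closest to ours, use it for a different accelerated method with exact gradients on a compact domain. Our contribution is the resulting short proof under the drift model of [1], together with the corrections.

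Section II fixes the setting, and Section III states the theorem and compares it with the printed one. Section IV contains the counterexamples. The complete proof is in the Appendix and does not depend on them.

## II. PROBLEM AND ALGORITHM FORMULATION

Let $f_n:\mathbb R^q\to\mathbb R$, $n\ge0$, have minimum points $\theta_n$. At time $n$ one observes $Y_n=\nabla f_n(x_n)+\xi_n$ at a chosen point $x_n$. The tracking problem asks for estimates $\hat\theta_n$ such that

$$\exists N,C<\infty:\quad \mathbb E\|\hat\theta_n-\theta_n\|^2\le C\quad\text{for all }n>N.\tag{1}$$

*Assumption 1.* Each $f_n$ is $\mu$-strongly convex, with $\mu>0$, and has an $L$-Lipschitz gradient.

*Assumption 2.* All $f_n$ have the same minimum value $f^*$, and for all $x$ and $n$,

$$|f_n(x)-f_{n+1}(x)|\le a\|\nabla f_n(x)\|+b,\qquad \|\nabla f_{n+1}(x)-\nabla f_n(x)\|\le c.$$

*Assumption 3.* $\mathbb E[\xi_n\mid\xi_0,\dots,\xi_{n-1}]=0$ and $\mathbb E\|\xi_n\|^2\le\sigma^2$.

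The functions, the starting point and the parameters are nonrandom. Random drift independent of the noise is handled by conditioning. The SFGT algorithm is as follows.

1. Take $v_0=\hat\theta_0\in\mathbb R^q$, $\gamma_0>0$, $h>0$, $\eta\in(0,\mu)$ and $\alpha_x\in(0,1)$. Write $m=\mu-\eta$ and $H_1=h-Lh^2/2$.
2. At time $n\ge0$, take $\alpha_n\in[\alpha_x,1)$ such that, with $\gamma_{n+1}=(1-\alpha_n)\gamma_n+\alpha_nm$,
$$\delta_n:=H_1-\frac{\alpha_n^2}{2\gamma_{n+1}}>0.\tag{2}$$
Then set
$$x_n=\frac{\alpha_n\gamma_nv_n+\gamma_{n+1}\hat\theta_n}{\alpha_n\gamma_n+\gamma_{n+1}},\qquad \hat\theta_{n+1}=x_n-hY_n,\tag{3}$$
$$\gamma_{n+1}v_{n+1}=(1-\alpha_n)\gamma_nv_n+\alpha_nmx_n-\alpha_nY_n.\tag{4}$$

*Note 1.* The listing in [1] has two index misprints: $\hat\theta_n$ for $\hat\theta_{n+1}$ in the gradient step, and $\gamma_n$ for $\gamma_{n+1}$ on the left of (4). Lemma 2 of [1] has the form (4).

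*Note 2.* Assumption 1 of [1] names the Lipschitz and strong convexity constants but displays only their consequences at $\theta_n$. We use the usual meaning, as the proof of Lemma 1 in [1] does. Example 4 shows that the displayed inequalities alone do not suffice.

## III. MAIN RESULT

Put $K=a+hc$ and $\delta=\liminf_n\delta_n$. We assume $K>0$, as the formula for $\epsilon$ in [1] requires. From [1] we keep the notation

$$\phi_0(x)=f_0(\hat\theta_0)+\tfrac{\gamma_0}{2}\|x-v_0\|^2,\qquad \lambda_n=\prod_{k<n}(1-\alpha_k),\qquad A_\infty=a/\alpha_x,$$

$$A_0=0,\quad A_{n+1}=(1-\alpha_n)\big((1-\lambda_n)a+A_n\big),\quad Z_n=(1-\lambda_n)(b+ac)+A_nc.$$

**Theorem 1.** *Under Assumptions 1–3, SFGT solves problem (1). For every $\epsilon\in(0,\delta/K]$ one can take $C=2D_\infty/\mu$, where*

$$D_\infty=\alpha_x^{-1}\Big[\frac{2a+hc}{4\epsilon}+2b+(1-\alpha_x)(b+A_\infty c)+(h-\delta)\sigma^2+\frac{c^2}{2\eta}\Big].\tag{5}$$

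*Moreover, for every $n\ge1$,*

$$\mathbb Ef_n(\hat\theta_n)-f^*\le\lambda_n\big(\phi_0(\theta_{n-1})-f^*\big)+D_n,\tag{6}$$

*where $\|\theta_{n-1}-\theta_0\|\le(n-1)c/\mu$, $D_0=0$ and*

$$D_{n+1}=(1-\alpha_n)(D_n+Z_n)+\frac{K^2}{4\delta_n}+b+(h-\delta_n)\sigma^2.\tag{7}$$

*Note 3 (the printed theorem).* Let $\Gamma=\sup_n\gamma_n$ and $\Phi=\gamma_0c^2/(2\mu^2)$. Theorem 1 of [1] allows

$$0<\epsilon\le\frac{H_1-\alpha_x^2/(2\Gamma)}{K+a\alpha_x}.\tag{8}$$

It asserts (5) with $Lh^2/2$ in place of $h-\delta$, together with

$$\mathbb Ef_n(\hat\theta_n)-f^*\le\lambda_n\big(\phi_0(\theta_0)-f^*+\Phi\big)+D'_n,\tag{9}$$

where $D'_0=0$ and

$$D'_{n+1}=(1-\alpha_n)(D'_n+Z_n)+\frac{K+a\alpha_n}{4\epsilon}+(1+\alpha_n)b+\frac{Lh^2}{2}\sigma^2+\frac{\alpha_nc^2}{2\eta}.$$

We have made three corrections.

1. *Noise.* The coefficient is $h-\delta_n=Lh^2/2+\alpha_n^2/(2\gamma_{n+1})$. The second summand, which comes from the noise in (4), is missing in [1] (Example 1).
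2. *Initial term.* We replace $\phi_0(\theta_0)+\Phi$ by $\phi_0(\theta_{n-1})$ (Example 2). The initial term still decays exponentially.
3. *Range of $\epsilon$.* The numerator in (8) bounds the margins $\delta_n$ from above, whereas a lower bound is needed (Example 3). We use the margins themselves.

Nothing else is weakened. Whenever $\epsilon K\le\delta_n$, the drift terms in (7) are at most the printed ones.

*Note 4.* If $\alpha_n\equiv\alpha_x$ and $\gamma_0=m$, as in the simulations of [1], then $\delta_n$ equals the numerator in (8), and the third correction changes nothing. More generally, (5) covers the whole range (8) if $\alpha_n\equiv\alpha_x$ and $\gamma_0\le m$. For $\alpha_n\equiv\alpha_x$ and any $\gamma_0$, it covers the value of $\epsilon$ selected in Note 5 of [1].

Example 3 refutes the range (8) for the finite-time bound. We do not decide whether the asymptotic bound alone, with the noise corrected, holds on all of that range.

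## IV. EXAMPLES

All examples are one-dimensional, with $L=1$ and $f^*=0$. Each of the first three isolates one correction.

*Example 1 (noise).* Let $f_n(x)=x^2/2$, $\mu=1$, $b=c=0$ and $h=m=\gamma_0=\alpha_n=\alpha_x=t\in(0,1)$. Any $a>0$ is allowed. Let the $\xi_n$ be independent uniform signs, so $\sigma=1$. Equations (3) and (4) give $tv_{n+1}=\hat\theta_{n+1}-(1-t)\hat\theta_n$. Hence, for $n\ge1$,

$$\hat\theta_{n+1}=p\hat\theta_n-r\hat\theta_{n-1}-t\xi_n,\qquad p=\frac{2(1-t)}{1+t},\quad r=\frac{(1-t)^2}{1+t}.$$

The characteristic roots have modulus $\sqrt r<1$. The variance formula for a stable second-order autoregression gives

$$\lim_n\mathbb E\hat\theta_n^2=\frac{t^2(1+r)}{(1-r)((1+r)^2-p^2)}=\frac{(1+t)(2-t+t^2)}{(3-t)(4-3t+t^2)},$$

which tends to $1/6$ as $t\to0$. With the largest $\epsilon$ in (8) and $a\to0$, the printed $C$ tends to $t$. It is therefore too small by an unbounded factor. The corrected $C$ tends to $1+t$.

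*Example 2 (initial term).* Let $f_n(x)=(x-n)^2/2$, so $\mu=a=c=1$ and $b=1/2$. Take $\sigma=0$, $\hat\theta_0=0$, $h=m=\alpha_n=\alpha_x=1/2$, $\gamma_0=2^N$ and $\epsilon=1/16$. Both (8) and $\epsilon K\le\delta_n$ hold.

Suppose (9) is true. Then $(\hat\theta_n-n)^2\le2^{N-n}+O(1)$, with constants independent of $n$ and $N$. Thus $Y_k=x_k-k=2(\hat\theta_{k+1}-k)=O(2^{(N-k)/2})$ for $k\le N$. By (4),

$$\gamma_Nv_N=\tfrac14\sum_{k<N}2^{k+1-N}(k-Y_k)=N/2+O(1).$$

Since $\gamma_N=3/2-2^{-N-1}$, we get $v_N=N/3+O(1)$. But $x_N$ and $\hat\theta_N$ are both $N+O(1)$, so (3) forces $v_N=N+O(1)$. This is a contradiction for large $N$.

*Example 3 (range of $\epsilon$).* Let $\psi(x)=x^2/2$ for $|x|\le1$ and $\psi(x)=|x|-1/2$ otherwise. Put

$$\theta_n=\tfrac14(|n-35|-35),\qquad f_n(x)=(1-\mu)\psi(x-\theta_n)+\tfrac\mu2(x-\theta_n)^2.$$

Assumption 2 holds with $a=c=1/4$ and $b=1/32$. For small $t>0$ take

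$$\mu=\sqrt t,\quad \alpha_n=t,\quad\alpha_x=t^2,\quad\gamma_0=m=\tfrac52t^2,\quad h=\tfrac14,\quad\sigma=0,\quad\hat\theta_0=239.$$

Then $\delta_n=7/32-1/5>0$. Choose the largest $\epsilon$ in (8), and let $t\to0$ with $n$ fixed. We have $\epsilon\to7/10$, $\lambda_n\to1$ and $Z_n,\Phi,\alpha_n/\eta\to0$. So the right side of (9) tends to $\psi(239)+n/7$, with either form of the initial term.

In the variables $\hat\theta_n$ and $w_n=tv_n$, the iteration is continuous at $t=0$. There it reads

$$x_n=\hat\theta_n+w_n,\qquad\hat\theta_{n+1}=x_n-\tfrac14Y_n,\qquad w_{n+1}=w_n-\tfrac25Y_n,$$

with $w_0=0$ and $Y_n=\psi'(x_n-\theta_n)$. Write $y_n=\hat\theta_n-\theta_n$. For $n<70$ the solution satisfies

$$w_n=-\tfrac25\min(n,70-n),\qquad y_{n+1}=x_n-\theta_n=y_n+w_n.$$

Indeed, this sequence $y_n$ is nonincreasing, with $y_{35}=1$ and $y_{36}=-13$. So $Y_n=1$ for $n<35$ and $Y_n=-1$ for $35\le n<70$, as the formulas require. Finally $y_{70}=-251$, and the error $\psi(239)+12$ exceeds the bound $\psi(239)+10$. Thus (9) fails for small $t$.

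*Example 4 (meaning of Assumption 1).* Let $f_n=f$, where $f(0)=0$, $f'(x)=(x+19x^{39})/20$ on $[0,1]$, and $f'(x)=x$ elsewhere. Then $|f'(x)|\le|x|$ and $xf'(x)\ge x^2/20$, which are the inequalities displayed in [1]. Take $\hat\theta_0=1$, $h=3/2$, $\gamma_0=1/20$, $b=c=\sigma=0$ and a small constant $\alpha_n$. Then $f(\hat\theta_1)=1/8$, while $\phi_0(0)=59/800$. As $a\to0$, both (6) and (9), with the largest $\epsilon$, fail at $n=1$.

## V. CONCLUSIONS

The tracking guarantee for SFGT follows from the usual potential for accelerated methods, centered at the minimizer of the last function queried. The claim of [1] that the mean squared error stays bounded holds for all admissible parameters. Its explicit bounds hold after the three corrections in Note 3.

## VI. APPENDIX

Subtracting a constant, assume $f^*=0$. Write $g_n=\nabla f_n(x_n)$. All iterates are square integrable because the gradients are Lipschitz.

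**Lemma 1.** *Fix $u\in\mathbb R^q$ and let $V_n=\mathbb E\big[f_n(\hat\theta_n)+\frac{\gamma_n}2\|v_n-u\|^2\big]$. Then*

$$V_{n+1}\le(1-\alpha_n)V_n+\alpha_nf_n(u)+b+(h-\delta_n)\sigma^2+r_n,$$

*where*

$$r_n=\mathbb E\Big[K\|g_n\|-\delta_n\|g_n\|^2-\frac{\alpha_n\eta}2\|x_n-u\|^2\Big]\le\frac{K^2}{4\delta_n}.$$

*Proof.* Drop the index $n$ from $\alpha_n,x_n,g_n,Y_n$. By Assumption 3, $\mathbb E\|Y\|^2\le\mathbb E\|g\|^2+\sigma^2$, and $\mathbb E\langle Y,w\rangle=\mathbb E\langle g,w\rangle$ for square integrable $w$ determined by the past.

Smoothness gives

$$f_{n+1}(\hat\theta_{n+1})\le f_{n+1}(x)-h\langle\nabla f_{n+1}(x),Y\rangle+\tfrac{Lh^2}2\|Y\|^2.$$

By Assumption 2, $f_{n+1}(x)\le f_n(x)+a\|g\|+b$ and $\langle\nabla f_{n+1}(x),g\rangle\ge\|g\|^2-c\|g\|$. Therefore

$$\mathbb Ef_{n+1}(\hat\theta_{n+1})\le\mathbb E\big[f_n(x)+K\|g\|-H_1\|g\|^2\big]+b+\tfrac{Lh^2}2\sigma^2.\tag{10}$$

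Let $z=\big((1-\alpha)\gamma_nv_n+\alpha mx\big)/\gamma_{n+1}$. By (4), $v_{n+1}=z-\alpha Y/\gamma_{n+1}$. Expand the square, and use that $z$ is a convex combination of $v_n$ and $x$:

$$\frac{\gamma_{n+1}}2\|v_{n+1}-u\|^2\le\frac{(1-\alpha)\gamma_n}2\|v_n-u\|^2+\frac{\alpha m}2\|x-u\|^2+\alpha\langle Y,u-z\rangle+\frac{\alpha^2\|Y\|^2}{2\gamma_{n+1}}.\tag{11}$$

By (3), $\alpha\gamma_n(v_n-x)=\gamma_{n+1}(x-\hat\theta_n)$, so $\alpha(z-x)=(1-\alpha)(x-\hat\theta_n)$. Strong convexity now gives

$$\begin{aligned}\alpha\langle g,u-z\rangle&=\alpha\langle g,u-x\rangle+(1-\alpha)\langle g,\hat\theta_n-x\rangle\\&\le\alpha f_n(u)+(1-\alpha)f_n(\hat\theta_n)-f_n(x)-\frac{\alpha\mu}2\|x-u\|^2.\end{aligned}$$

Insert this in the expectation of (11) and add (10). The terms $f_n(x)$ cancel, which leaves the stated recursion. The bound on $r_n$ follows from $Ks-\delta_ns^2\le K^2/(4\delta_n)$. ∎

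**Proof of Theorem 1.** Fix $n\ge1$ and take $u=\theta_{n-1}$. Both $f_{n-1}$ and its gradient vanish at $u$. Applying Assumption 2 backwards $j$ times, for $0\le j<n$, gives

$$\|\nabla f_{n-1-j}(u)\|\le jc,\qquad f_{n-1-j}(u)\le\rho(j):=\sum_{i=1}^j(b+aci).\tag{12}$$

In particular, $\|u-\theta_0\|\le\|\nabla f_0(u)\|/\mu\le(n-1)c/\mu$. Since $V_0=\phi_0(u)$, iterating Lemma 1 yields

$$\frac\mu2\mathbb E\|\hat\theta_n-\theta_n\|^2\le\mathbb Ef_n(\hat\theta_n)\le\lambda_n\phi_0(u)+\sum_{k<n}\frac{\lambda_n}{\lambda_{k+1}}\Big[\alpha_k\rho(n-1-k)+b+(h-\delta_k)\sigma^2+r_k\Big].\tag{13}$$

All three claims follow from (13).

*Finite-time bound.* For a sequence $p(j)$, put $M_n[p]=\sum_{k<n}\frac{\alpha_k\lambda_n}{\lambda_{k+1}}\,p(n-1-k)$. Then $M_0=0$ and

$$M_{n+1}[p]=\alpha_np(0)+(1-\alpha_n)M_n[p(\cdot+1)].$$

Hence $M_n[1]=1-\lambda_n$ and $M_n[aj]=A_n$. As $\rho(j+1)=\rho(j)+(b+ac)+acj$, we also get $M_{n+1}[\rho]=(1-\alpha_n)(M_n[\rho]+Z_n)$. So the sum in (13), with each $r_k$ replaced by $K^2/(4\delta_k)$, satisfies (7) and equals $D_n$. This proves (6).

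*Boundedness.* The first term on the right of (13) is $O(n^2(1-\alpha_x)^n)$ and tends to zero. Put $j=n-1-k$. By (12), $\|g_k\|\le L\|x_k-u\|+jc$, so $r_k\le K^2L^2/(2\alpha_x\eta)+Kcj$. Each summand in (13) is thus at most $(1-\alpha_x)^j$ times a fixed quadratic in $j$. This proves (1), even when $\delta=0$.

*The constant.* Let $0<\epsilon\le\delta/K$. Induction gives $A_n\le(1-\alpha_x)A_\infty$, hence $Z_n\le b+A_\infty c$. By (7) and $\alpha_n\ge\alpha_x$,

$$\limsup_nD_n\le\alpha_x^{-1}\Big[\frac K{4\epsilon}+b+(1-\alpha_x)(b+A_\infty c)+(h-\delta)\sigma^2\Big]<D_\infty.$$

The last inequality is strict because $a>0$ or $c>0$. Since the initial term tends to zero, (13) gives $\mathbb E\|\hat\theta_n-\theta_n\|^2\le2D_\infty/\mu$ for all large $n$. ∎
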